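\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Map}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Covariance Adaptation of a Natural Gradient Algorithm\\ on Monotonic Gauge-Composite Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what the covariance matrix of a natural gradient variant of the CMA-ES learns when the objective function has no Hessian. Akimoto, who introduced the algorithm, proved that it learns the inverse Hessian when the level sets are ellipsoids. We extend this theorem to monotone functions of an arbitrary norm on $\R^d$. From every initial state, the shape of the covariance matrix converges linearly to the $\ell$-ellipsoid of the unit ball, with a rate bound that does not depend on the norm. We require the learning rate $a$ of the mean to be $O(\sqrt{\ln d/d})$ and that of the covariance matrix to be $O(a/\sqrt{d\ln d})$. Both conditions are optimal up to absolute constants. For sufficiently small learning rates we also prove global convergence to a unique shape when the convex sublevel sets are not symmetric. The limit persists locally under non-homogeneous perturbations of the objective function, and with high probability when the gradient is estimated from sufficiently large samples.
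\end{abstract}

\section{Introduction}
The Covariance Matrix Adaptation Evolution Strategy (CMA-ES, \cite{HO}) minimizes a black-box function by ranking Gaussian samples and updating their mean and covariance matrix. Its rank-$\mu$ update is a natural gradient step, and is an instance of Information-Geometric Optimization (IGO, \cite{IGO}). Akimoto \cite{A} replaced the quantiles used in the IGO by volumes of sublevel sets. For the resulting natural gradient descent (NGD) algorithm he proved that, on monotone functions of $x^\T Ax$, the condition number of $C^tA$ converges linearly to one, where $C^t$ is the covariance matrix at iteration $t$.

The relation between the covariance matrix and the inverse Hessian has since been studied for the IGO flow \cite{Bey}, for selection from a large population \cite{SY}, for the Hessian estimation ES \cite{GK}, and for an entropy-regularized natural ES on smooth strongly convex functions \cite{YZ}. Gissler \cite{G24} proved linear convergence of a stochastic CMA-ES on ellipsoidal functions. Kimura and Akimoto \cite{KA} analyzed the discrete-time IGO on quadratic functions, obtaining convergence of the mean under an assumption on the condition number. All these works rely on a Hessian. On wider classes of scaling-invariant functions, linear convergence is known when the shape of the covariance matrix is fixed \cite{TAH} or its condition number is kept bounded \cite{AAGM}. For nonsmooth convex functions, rates are known for projected Euclidean gradient descent on an entropy-regularized objective \cite{SO}. We know of no result that identifies the shape learned by a natural gradient ES when no Hessian is available.

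This paper identifies that shape for the unmodified NGD algorithm. We consider monotone functions of the gauge of an arbitrary convex body, which we call \textit{monotonic gauge-composite} functions. The body may be a polytope, as for $\|Mx\|_1$ and $\|Mx\|_\infty$. For symmetric bodies the limit is the $\ell$-ellipsoid of Banach space theory \cite{Lew,FT}. This ellipsoid solves a convex program \cite{DV}, but the NGD algorithm is not a descent method for that program in general. The mean can overshoot a kink, and it can fall behind the shrinking distribution. Either effect can freeze the covariance matrix in a wrong shape. We find, up to constant factors, the learning rates that exclude both.

Section~\ref{sec:alg} recalls the algorithms and describes the target of the adaptation. Section~\ref{sec:conv} proves convergence, first for norms (Theorem~\ref{thm:main} is the main result), then for general gauges, and then under perturbations. Section~\ref{sec:sharp} shows that the conditions on the learning rates in Theorem~\ref{thm:main} are sharp. Section~\ref{sec:conc} discusses what remains open.

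\section{The Algorithms}\label{sec:alg}
Throughout, $d\ge2$, $L=\ln d$, and $Z$ is a standard normal vector in $\R^d$ with density $\phi$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\ip{\cdot}{\cdot}$ for both inner products, and $S^\circ=S-(\Tr S/d)I$. The largest eigenvalue is $\lambda_1$, and $\Cond$ is the ratio of the extreme eigenvalues.

\subsection{Deterministic and Stochastic NGD}
The invariant cost $V_f(x)$ is the volume of $\{y:f(y)\le f(x)\}$ raised to the power $2/d$. For $X\sim\mathcal N(m,C)$ let $J(m,C)=\E V_f(X)$. Its natural gradient is
\[
\delta m=\E[V_f(X)(X-m)],\qquad \delta C=\E[V_f(X)((X-m)(X-m)^\T-C)].
\]
With $\lambda=\lambda_1(C^{-1}\delta C)$, one step of the deterministic NGD algorithm is
\[
m^+=m-\frac a\lambda\,\delta m,\qquad C^+=C-\frac b\lambda\,\delta C .
\]
As in \cite{A}, the normalized learning rates $a=a_t\in(0,1]$ and $b=b_t\in(0,1/2]$ may depend on $t$. We write $\Delta$ for the change of a quantity in one step. Theorem~4 of \cite{A} states that, if $f$ is an increasing function of a positive definite form $x^\T Ax$ and $b_t\ge\gamma>0$, then $\Cond(C^tA)-1\le(1-\gamma)^t(\Cond(C^0A)-1)$, and the asymptotic rate is at most $1-\gamma/(1-\gamma)$.

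The stochastic NGD algorithm draws $X_1,\dots,X_n$ from the density $p_{m,C}$ of $\mathcal N(m,C)$ and computes
\[
\widehat V_i=\Bigl(\frac1n\sum_{j:f(X_j)\le f(X_i)}\frac1{p_{m,C}(X_j)}\Bigr)^{2/d}.
\]
It replaces the expectations in $\delta m$ and $\delta C$ by sample means, with $\widehat V_i-\frac1n\sum_j\widehat V_j$ in place of $V_f(X_i)$.

\subsection{Basic Properties}
A \textit{gauge} is a convex function $N$ with $N(sx)=sN(x)$ for $s\ge0$ and $N(x)>0$ for $x\ne0$. An even gauge is a norm. Let $f=\zeta\circ N$ with $\zeta$ strictly increasing. Then $V_f$ is a constant multiple of $N^2$. The constant cancels in the update, so we take $V_f=N^2$.

\medskip\noindent\textbf{Invariance. }
The algorithm commutes with affine changes of coordinates, so placing the optimum at $0$ loses no generality. Choose a \textit{frame}, that is, a matrix $B$ with $BB^\T=C$. Put
\begin{gather*}
u=B^{-1}m,\qquad N_B(y)=N(By),\qquad W=N_B^2,\\
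g=\E[W(u+Z)Z],\qquad H=\E[W(u+Z)(ZZ^\T-I)],\qquad p=\ip gu,\qquad q=u^\T Hu .
\end{gather*}
Then $g$ and $H$ are the gradient and Hessian of the smooth function $J=\E W(u+Z)$ of $u$. Also, $|u|$ is the Mahalanobis distance to the optimum, $\lambda=\lambda_1(H)$, and
\begin{equation}\label{eq:upd}
m^+=B(u-ag/\lambda),\qquad C^+=B(I-bH/\lambda)B^\T .
\end{equation}
The update commutes with the scaling $(m,C)\mapsto(sm,s^2C)$. It therefore induces a map $\Map$ on the \textit{normalized states} $(m/\sigma,C/\sigma^2)$, where $\sigma=(\det C)^{1/(2d)}$.

\medskip\noindent\textbf{Positivity. }
Convexity gives the following relations. In particular, \eqref{eq:upd} is well defined and $(1-b)C\preceq C^+\preceq C$.

\begin{proposition}\label{prop:basic}
We have $H\succ0$, $|g|^2\le2J\lambda$ and $2J=p+\Tr H$. For all $w\in\R^d$ and symmetric $T$,
\begin{equation}\label{eq:sub}
2\sqrt{J\,\E W(w+TZ)}\ge\ip gw+\ip HT .
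\end{equation}
Moreover,
\begin{equation}\label{eq:du}
\Delta|u|^2\le-2ap/\lambda+3a^2|g|^2/\lambda^2+4bq/\lambda .
\end{equation}
\end{proposition}
\begin{proof}
For $e\ne0$, the distributional derivative $\nu_e=\partial_e^2W$ is a nonnegative measure. It is nonzero because $W$ grows quadratically. Hence
\begin{equation}\label{eq:nu}
e^\T He=\int\phi(y-u)\,\nu_e(dy)>0 .
\end{equation}
By Minkowski's inequality, $(w,T)\mapsto\sqrt{\E W(w+TZ)}$ is convex and positively homogeneous. Its gradient at $(u,I)$ is $(g,H)/(2\sqrt J)$. Euler's identity gives $2J=p+\Tr H$, and the supporting hyperplane gives \eqref{eq:sub}. Convexity in $w$ gives $gg^\T\preceq2JH$.

For $w=u-ag/\lambda$ we have $|u^+|^2=w^\T(I-bH/\lambda)^{-1}w\le|w|^2+2b\,w^\T Hw/\lambda$. Since $w^\T Hw\le2q+2a^2|g|^2/\lambda$, we obtain \eqref{eq:du}.
\end{proof}

\noindent\textbf{Target. }
Consider the scale-invariant function
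\[
F(m,C)=\ln J(m,C)-\tfrac1d\ln\det C .
\]
For a norm, its minimizer describes the $\ell$-ellipsoid of the unit ball, up to scale. The next proof is the classical argument for this ellipsoid \cite{Lew,FT}, with the error term retained.

\begin{proposition}\label{prop:target}
On normalized states, $F$ has compact sublevel sets and a unique minimizer $(m_*,C_*)$. At the minimizer, $g=0$ and $H=(2J/d)I$. With $F_*=\min F$ and $\kappa=\Cond(CC_*^{-1})$,
\begin{equation}\label{eq:growth}
F(m,C)-F_*\ge\tfrac4d\ln\cosh\bigl(\tfrac14\ln\kappa\bigr).
\end{equation}
If $N$ is a norm, then $m_*=0$.
\end{proposition}
\begin{proof}
Compactness holds because $J$ is at least a constant times $|m|^2+\Tr C$. Stationarity at a minimizer gives $g=0$ and $H=(2J/d)I$. Let $B_*$ be a frame there, and write $C=B_*T^2B_*^\T$ with $T\succ0$. By \eqref{eq:sub},
\begin{equation}\label{eq:amgm}
F(m,C)-F_*\ge2\ln\frac{\Tr T/d}{(\det T)^{1/d}} .
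\end{equation}
Replace the two extreme eigenvalues of $T$ by their average and apply the AM--GM inequality. This gives $(\Tr T/d)^d\ge\det T\cosh^2(\frac14\ln\kappa)$, hence \eqref{eq:growth} and the uniqueness of $C_*$. Finally, $J(\cdot,C_*)$ is strictly convex, and it is even if $N$ is a norm.
\end{proof}

If $N(x)^2=x^\T Ax$, then $H=2B^\T AB$, so $C_*\propto A^{-1}$ and $\kappa=\Cond(CA)$.

\medskip\noindent\textbf{Local form. }
Choose coordinates in which $C_*=I$. Write normalized states as $(v,e^S)$ with $S$ symmetric and traceless, and put $\xi=(v,S)$ and $\xi_*=(m_*,0)$. Let $\Hs$ be the Hessian of $F(v,e^S)$ at $\xi_*$.

\begin{proposition}\label{prop:local}
We have $\Hs\succ0$, $\Hs_{vv}=\frac2dI$ and $\Hs_{SS}\succeq\frac1{2d}I$. Near $\xi_*$,
\[
\Map(\xi)=\xi-D\bigl(\Hs(\xi-\xi_*)+R(\xi)\bigr)+(\omega(\xi)v,0),\qquad
D=\diag\Bigl(\frac{ad}{2\sqrt{1-b}}I,\ \frac{bd}{1-b}I\Bigr),
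\]
where $R(\xi_*)=0$ and $\omega(\xi_*)=(1-b)^{-1/2}-1$. On a ball of small radius $\rho$ about $\xi_*$, the map $R$ is $O(\rho)$-Lipschitz and $\omega$ is $O(b)$-Lipschitz. The implied constants depend only on $N$.
\end{proposition}
\begin{proof}
By \eqref{eq:amgm} with $T=e^{S/2}$, the quadratic form of $\Hs$ at $(w,S)$ is at least $\|S\|^2/(2d)$. At $(w,0)$ it equals $w^\T Hw/J=2|w|^2/d$. This proves the claims on $\Hs$.

Use the frame $B=e^{S/2}$ and set $Y=(Y_1,Y_2)=(g/J,H^\circ/(2J))$. This is the gradient at $0$ of $(w,X)\mapsto F(v+Bw,Be^XB)$, with $X$ traceless. It differs from $\nabla_\xi F$ by a smooth linear factor that is the identity at $\xi_*$. Hence $Y$ vanishes at $\xi_*$ and has derivative $\Hs$ there.

Put $1+\omega=\det(I-bH/\lambda)^{-1/(2d)}$. Then \eqref{eq:upd} reads
\[
v^+=v+\omega v-a(1+\omega)\frac J\lambda BY_1,\qquad
S^+=\bigl(\ln(B(I+X)B)\bigr)^\circ,\qquad X=-\frac{2bJ}{\lambda-b\Tr H/d}\,Y_2 .
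\]
By Taylor's formula, $S^+-S$ is obtained from $X$ by a linear map that depends smoothly on $(S,X)$ and is the identity at $(0,0)$. The function $\lambda$ is Lipschitz and equals $2J/d$ at $\xi_*$. Thus $\Map(\xi)-\xi-(\omega v,0)=-DM(\xi)Y(\xi)$, where $M(\xi_*)=I$ and $M$ is Lipschitz uniformly in $a,b$. Take $R=(M-I)Y+(Y-\Hs(\xi-\xi_*))$.
\end{proof}

\section{Convergence Properties of the NGD Algorithm}\label{sec:conv}
\subsection{Norms}
Let $N$ be a norm. In this subsection all implied constants are absolute. Denote by $J_0$ and $H_0$ the values of $J$ and $H$ at $(0,C)$, and put $r=\min(1,|u|)$.

The function $\psi(s)=\E W(su+Z)$ is even and convex, with $\psi'(1)=p$ and $\psi''(1)=q$. Therefore
\begin{equation}\label{eq:gap}
0\le J-J_0\le p .
\end{equation}
Every supporting functional $w$ of $N_B$ satisfies $|w|^2=\E\ip wZ^2\le J_0$, so $N_B$ is $\sqrt{J_0}$-Lipschitz. Jensen's inequality gives $N_B(u)\le\sqrt J$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}W(u+Z)\le\E|\nabla W(u+Z)|^2\le4J_0J$. Hence
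\begin{equation}\label{eq:mom}
N_B(u)\le r\sqrt J,\qquad \E W(u+Z)^2\le5J^2 .
\end{equation}
For symmetric $S$ with $\|S\|=1$, diagonalization shows that $Q=Z^\T SZ-\Tr S$ satisfies
\begin{equation}\label{eq:Q}
\E Q^2=2,\qquad\E Q^4\le60,\qquad\E e^{Q/4}\le2 .
\end{equation}
By the Cauchy--Schwarz inequality, $\|H\|\le\sqrt{10}\,J$ at every state.

On a quadratic function we have $|g|^2\le\lambda p$, $q=p$ and $H=H_0$, and the last identity decouples the covariance matrix from the mean. The next proposition provides substitutes that hold for every norm. Its first two parts use the standard fact that Laplace transforms of positive measures are log-convex.

\begin{proposition}\label{prop:key}
Let $\delta=10^{-3}d^{-2}$. There is an absolute constant $K\ge1$ such that, at every state,
\begin{align}
|g|^2&\le K\sqrt{d/L}\;\lambda p,\label{eq:k1}\\
q&\le K\sqrt{dL}\;p+\delta r^2J,\label{eq:k2}\\
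\|H-H_0\|&\le KLp+\delta rJ.\label{eq:k3}
\end{align}
\end{proposition}
\begin{proof}
We may assume $u\ne0$, so that $g\ne0$ and $q>0$.

\emph{Proof of \eqref{eq:k1}.} If $p\ge\Tr H$, then $J\le p$ and $|g|^2\le2\lambda p$. Otherwise $J\le d\lambda$ and $|g|\le\sqrt{2d}\,\lambda$. Let $e=g/|g|$ and $\chi(s)=\E W(u-se+Z)$. By \eqref{eq:nu}, the function $\exp(s^2/2)\chi''(s)$ is log-convex. We have $\chi''(0)\le\lambda$ and
\[
\chi''(\sqrt L)\le\sqrt{10}\,\chi(\sqrt L)\le\sqrt{10}\,(1+\sqrt L)^2J=O(d^2\lambda).
\]
Interpolating between $0$ and $\sqrt L$ gives $\chi''\le\Lambda$ on $[0,\sqrt L/10]$, where $\Lambda=O(\lambda(d^{5/2})^{1/10})=O(\lambda d^{1/4})$. Take $s=\min(\sqrt L/10,|g|/\Lambda)$. Then $J_0\le\chi(s)\le J-s|g|/2$, so $p\ge s|g|/2$ by \eqref{eq:gap}. Consequently
\[
|g|^2\le2p\max(10|g|/\sqrt L,\Lambda)=O(\sqrt{d/L}\;\lambda p),
\]
because $L\le\sqrt d$.

\emph{Proof of \eqref{eq:k2}.} By \eqref{eq:mom} and Minkowski's inequality, $\psi(s)\le s^2J$ for $s\ge1$. Thus $\psi'(2)\le\psi(3)\le9J$. Also $\psi''\le4\sqrt{10}\,|u|^2J$ on $[0,2]$. Together these give
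\[
\psi'(2)\le26r^2J .
\]
The measure $\nu_u$ is a homogeneous distribution of degree zero, so
\[
\psi''(s)=\int\phi(y-su)\,\nu_u(dy)=s^d\int\phi(s(y-u))\,\nu_u(dy)\qquad(s>0).
\]
Hence $(1+x)^{-d/2}\psi''(\sqrt{1+x})$ is log-convex in $x$. Take the tangent to its logarithm at $0$ and use $\ln(1+x)\ge x-x^2$. For some $k\in\R$ we obtain
\[
\psi''(\sqrt{1+x})\ge q\exp(kx-dx^2/2)\qquad(x\ge-1/2).
\]
Fix an absolute constant $A\ge2$ such that $156\,d^{(3-A)/2}\le\delta$ for all $d\ge2$.

If $k\le A\sqrt{dL}$, put $w=1/(A\sqrt{dL})\le1/2$. Then $\psi''\ge q\exp(-2)$ on $[\sqrt{1-w},1]$, an interval of length at least $w/2$. Since $p=\int_0^1\psi''$, we get $q\le15A\sqrt{dL}\,p$.

If $k>A\sqrt{dL}$, put $w=\sqrt{L/d}\le1$. Then $\psi''\ge qd^{(A-1)/2}$ on $[\sqrt{1+w/2},\sqrt{1+w}]$, a subinterval of $[0,2]$ of length at least $w/6\ge1/(6d)$. Hence $q\le6d^{(3-A)/2}\psi'(2)\le\delta r^2J$.

\emph{Proof of \eqref{eq:k3}.} Let $\Omega=\frac12(W(Z+u)+W(Z-u))-W(Z)$. Then
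\[
0\le\Omega\le2N_B(Z)N_B(u)+N_B(u)^2 ,
\]
so $\E\Omega^2\le(3rJ)^2$. Also $\E\Omega=J-J_0\le p$. For $S$ and $Q$ as in \eqref{eq:Q}, evenness gives $\ip{H-H_0}S=\E[\Omega Q]$. Splitting at $Q=KL$ and applying H\"older's inequality,
\[
\E[\Omega Q]\le KLp+3rJ\,(60\Pr[Q>KL])^{1/4}\le KLp+12\,d^{-K/16}rJ .
\]
It remains to take $K$ large enough.
\end{proof}

We measure the error in the shape by $\Phi(C)=F(0,C)-F_*$. Its gradient in the frame $B$ is the traceless matrix $G=H_0/(2J_0)-I/d$.

\begin{proposition}\label{prop:phi}
We have $\Phi(C)\le\ln\kappa$ and, for symmetric $S$,
\begin{equation}\label{eq:smooth}
\Phi(Be^SB^\T)\le\Phi(C)+\ip G{S^\circ}+3\|S^\circ\|^2 .
\end{equation}
If $\|G\|\le1/(2d)$, then $\Phi(C)\le2d\|G\|^2$.
\end{proposition}
\begin{proof}
By Jensen's inequality, $J(0,C)$ is nondecreasing in $C$ for the semidefinite order. Scaling $C$ so that $C_*\preceq C\preceq\kappa C_*$ gives the first claim.

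For \eqref{eq:smooth} we may assume $\Tr S=0$. Differentiating the Gaussian density, we see that the second derivative of $s\mapsto J(0,Be^{sS}B^\T)$ at $0$ is
\[
\E\bigl[W(Z)\bigl(\tfrac14(Z^\T SZ)^2-\tfrac12|SZ|^2\bigr)\bigr]\le\tfrac14\sqrt{300}\,J_0\|S\|^2 ,
\]
by \eqref{eq:mom} and \eqref{eq:Q}. The same computation applies at every $s$ in the frame $Be^{sS/2}$. The second derivative of the logarithm is therefore at most $6\|S\|^2$.

Finally, write $C_*=BT^2B^\T$ with $T\succ0$. By \eqref{eq:sub} at $(0,C)$ and the AM--GM inequality,
\[
\sqrt{J(0,C_*)/J_0}\ge\ip{I/d+G}T\ge(\det(I+dG)\det T)^{1/d}.
\]
Thus $\Phi(C)\le-\frac2d\ln\det(I+dG)\le2d\|G\|^2$.
\end{proof}

We assume that, for some $\gamma>0$ and all $t$,
\begin{equation}\label{eq:asm}
a_t\le c_0\sqrt{\frac{\ln d}d},\qquad \gamma\le b_t\le\frac{c_0\,a_t}{\sqrt{d\ln d}},
\end{equation}
where $c_0=1/(128K)$. The covariance matrix then learns the $\ell$-ellipsoid from any initial state.

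\begin{theorem}\label{thm:main}
Let $N$ be any norm and assume \eqref{eq:asm}. For any $(m^0,C^0)$, let $\kappa_t=\Cond(C^tC_*^{-1})$ and
\[
t_0=\bigl\lceil100\,d\,(\ln\kappa_0+|u^0|^2)/\gamma\bigr\rceil .
\]
Then, for all $t\ge t_0$,
\begin{equation}\label{eq:bound}
\ln\kappa_t\le4(1-\gamma/100)^{(t-t_0)/2},\qquad|u^t|^2\le\tfrac1d(1-\gamma/100)^{t-t_0}.
\end{equation}
Moreover,
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}(\kappa_t-1)^{1/t}\le1-\frac12\cdot\frac\gamma{1-\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
We add to $\Phi$ the squared Mahalanobis distance, which is the usual potential for online Newton methods \cite{HAK,LG}. We claim that $\Psi=\Phi(C)+|u|^2$ satisfies
\begin{equation}\label{eq:drift}
\Delta\Psi\le-\frac b{100}\min(\Psi,1/d).
\end{equation}
Put $P=p/\lambda$, so that $J/\lambda\le(P+d)/2$. Assumption \eqref{eq:asm} implies $bL\le c_0a$, $b\le a/2$ and $b\le c_0^2/d$. In \eqref{eq:du}, apply \eqref{eq:k1} to $|g|^2$, write $4q=5q-q$, and apply \eqref{eq:k2} to $5q$. Since $8Kc_0\le1$,
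\begin{equation}\label{eq:du2}
\Delta|u|^2\le-aP-bq/\lambda+5b\delta r^2J/\lambda .
\end{equation}

\emph{Case 1: $P\ge1/(16KL)$.} From $(1-b)C\preceq C^+\preceq C$ we get $\Delta\Phi\le-\ln(1-b)\le2b$. The last term of \eqref{eq:du2} is at most $bP+b$. Hence
\[
\Delta\Psi\le-aP/2+3b\le-b/(32Kc_0)+3b=-b .
\]

\emph{Case 2: $P<1/(16KL)$.} Now $J\le d\lambda$. With $\tau=2J_0/\lambda\le2d$, inequality \eqref{eq:k3} gives
\begin{equation}\label{eq:dec}
H/\lambda=\tau(I/d+G)+\mathcal E,\qquad\varepsilon:=\|\mathcal E\|\le KLP+\delta dr\le1/8 .
\end{equation}
The largest eigenvalue of $H/\lambda$ is one, and $I/d+G$ is positive definite with trace one. Therefore
\begin{equation}\label{eq:tau}
\tau\ge7/8,\qquad\tau(1/d+\|G\|)\ge7/8 .
\end{equation}
Let $S=\ln(I-bH/\lambda)$. The function $\ln(1-bx)+bx$ is $2b^2$-Lipschitz on $[0,1]$. Comparing variances of eigenvalues, we get
\[
\|S^\circ+bH^\circ/\lambda\|\le2b^2\|H^\circ/\lambda\|\le2b^2(\tau\|G\|+\varepsilon),\qquad\|S^\circ\|\le2b(\tau\|G\|+\varepsilon).
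\]
By \eqref{eq:smooth}, $b\tau\le2c_0^2$ and \eqref{eq:tau},
\begin{align*}
\Delta\Phi&\le-b\tau\|G\|^2+b\varepsilon\|G\|+2b^2\|G\|(\tau\|G\|+\varepsilon)+24b^2(\tau^2\|G\|^2+\varepsilon^2)\\
&\le b\bigl(-\tfrac34\tau\|G\|^2+2\varepsilon\|G\|+\varepsilon^2\bigr)\le b\bigl(-\tfrac12\tau\|G\|^2+6\varepsilon^2\bigr).
\end{align*}
By \eqref{eq:dec}, $6b\varepsilon^2\le12b(KLP)^2+12b(\delta dr)^2\le aP+b\delta dr^2$. Adding \eqref{eq:du2} yields
\[
\Delta\Psi\le-b\bigl(\tfrac12\tau\|G\|^2+q/\lambda\bigr)+6b\delta dr^2 .
\]
If $\|G\|\ge1/(4d)$, then \eqref{eq:tau} gives $\tau\|G\|\ge7/40$, and the bracket is at least $1/(50d)$. If $\|G\|<1/(4d)$, then $\tau\ge0.7d$. In that case Proposition~\ref{prop:phi} gives $\frac12\tau\|G\|^2\ge\Phi/6$, and \eqref{eq:dec} gives $H/\lambda\succeq0.4I$, so the bracket is at least $\Psi/6$. Finally, $6\delta dr^2\le0.006\min(\Psi,1/d)$. This proves \eqref{eq:drift}.

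Initially $\Psi\le\ln\kappa_0+|u^0|^2$, so \eqref{eq:drift} gives $d\Psi\le(1-\gamma/100)^{t-t_0}$ at every time $t\ge t_0$. By \eqref{eq:growth}, $y=\frac14\ln\kappa_t$ satisfies $4\ln\cosh y\le d\Psi\le1$. This forces $y\le1$, where $4\ln\cosh y\ge y^2$. We obtain \eqref{eq:bound}, and in particular $\xi^t\to\xi_*=0$.

Since $F$ is even in $v$, the operator $\Hs$ is block diagonal. By Proposition~\ref{prop:local},
\[
\Map(v,S)=\Bigl(\frac{1-a}{\sqrt{1-b}}\,v,\ S-\frac{bd}{1-b}\Hs_{SS}S\Bigr)+R_1(\xi),
\]
where $|R_1(\xi)|/|\xi|^2$ is bounded near $0$, uniformly in $a,b$. By \eqref{eq:smooth}, $\frac1{2d}I\preceq\Hs_{SS}\preceq6I$. As $bd\le c_0^2$ and $a\ge2b$, the linear part has norm at most $1-b/(2(1-b))$. Since $\kappa-1=O(\|S\|)$ near $S=0$, this proves \eqref{eq:rate}.
\end{proof}

With the largest rates in \eqref{eq:asm} we have $b=c_0^2/d$. For $\varepsilon\le1/2$, we then reach $\kappa_t\le1+\varepsilon$ within
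\[
O\bigl(d^2(\ln\kappa_0+|u^0|^2)+d\ln(1/\varepsilon)\bigr)
\]
iterations, on every norm.

For quadratic functions, \cite{A} has the factor $1$ in place of $\frac12$ in \eqref{eq:rate}. For general norms, no absolute constant larger than $\frac12$ is possible. Indeed, take $N=\|\cdot\|_1$. The states with $m=0$ and $C=\diag(e^{s_i})$ form an invariant set, on which $J=\frac2\pi(\sum_ie^{s_i/2})^2+(1-\frac2\pi)\sum_ie^{s_i}$. Hence $d\,\Hs_{SS}$ acts on diagonal matrices as multiplication by $(d+\pi-2)/(2d+\pi-2)$, which tends to $\frac12$.

The parameters themselves converge at the same rates as on the sphere function.

\begin{theorem}\label{thm:param}
Under the assumptions of Theorem~\ref{thm:main}, as $t\to\infty$,
\[
m^{t+1}=\bigl((1-a_t)I+o(1)\bigr)m^t,\qquad C^{t+1}=\bigl((1-b_t)I+o(1)\bigr)C^t .
\]
\end{theorem}
\begin{proof}
Let $H_s$ be the value of $H$ at $(sm^t,C^t)$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:target}, $H_s/\lambda\to I$ uniformly for $s\in[0,1]$. By evenness, $g=\int_0^1H_su\,ds$. Since $\Cond(C^t)$ is bounded, the claim follows from \eqref{eq:upd}.
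\end{proof}

\subsection{General Gauges}
Without symmetry, $p$ can be negative and $m_*$ need not vanish. There is still a unique limit, and it lies close to the minimizer of $F$. In this subsection the implied constants depend on $N$, but not on the state or the learning rates.

\begin{theorem}\label{thm:gauge}
For every gauge $N$ there is $\varepsilon>0$ with the following property. Let $a,b$ be constant with $a^2\le\varepsilon b$ and $b\le\varepsilon a$, for example $a\le\varepsilon^2$ and $b=a^{3/2}$. Then $\Map$ has a unique fixed point $\xi_\infty$, and $|\xi_\infty-\xi_*|=O(b/a)$. From every initial state, $\xi^t\to\xi_\infty$ linearly and $\sigma^{t+1}/\sigma^t\to\sqrt{1-b}$.
\end{theorem}
\begin{proof}
The norm $\max(N(x),N(-x))$ is within a constant factor of $N$, so \eqref{eq:mom} gives $\E W(u+Z)^2=O(J^2)$. Hence $\E[W(u+Z)\Pi(Z)]=O(J)$ for every polynomial $\Pi$ of degree at most four with bounded coefficients. In particular $H=O(J)$, so $\tau=J/\lambda$ is bounded away from zero. Differentiating $\E W(su+Z)=s^{d+2}\int W(u+z)\phi(sz)\,dz$ twice at $s=1$ gives $q=O(J)$.

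Put $w=ag/\lambda$ and $S=\ln(I-bH/\lambda)=-bH/\lambda+O(b^2)$. Proposition~\ref{prop:basic} gives $|w|^2\le2a^2\tau$. Differentiate the density and apply the polynomial bound at the intermediate states. It follows that $s\mapsto\ln\E W(u-sw+e^{sS/2}Z)$ has second derivative $O(|w|^2+\|S\|^2)=O(a^2\tau)$ on $[0,1]$. With $\tilde g=g/J$ and $\tilde H=H/J$, Taylor's formula and \eqref{eq:du} give
\begin{align*}
\Delta F&\le-a\tau|\tilde g|^2-\tfrac12b\tau\|\tilde H\|^2+b\tau\Tr\tilde H/d+O(a^2\tau),\\
\Delta|u|^2&\le-2a\tau(2-\Tr\tilde H)+O((a^2+b)\tau).
\end{align*}
Define $\Psi=F-F_*+\frac b{2ad}|u|^2$ and $\Gamma^2=|\tilde g|^2+\|\tilde H-\frac2dI\|^2$. Completing the square, we obtain a constant $K_1$ depending only on $N$ such that
\begin{equation}\label{eq:drift2}
\Delta\Psi\le-b\tau(\Gamma^2/2-K_1\varepsilon).
\end{equation}

Next, write $C_*=BT^2B^\T$ with $T\succ0$, and $m_*=Bw_*$. Then $|T^{-1}w_*|=|C_*^{-1/2}m_*|$, so $|w_*|=O(\Tr T)$. By \eqref{eq:sub},
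\[
\sqrt{J(m_*,C_*)/J}\ge(1-O(\Gamma))\Tr T/d .
\]
By the AM--GM inequality, $F-F_*=O(\Gamma)$ whenever $\Gamma$ is small.

If $\Gamma^2\ge4K_1\varepsilon$, then \eqref{eq:drift2} decreases $\Psi$ by at least a positive amount independent of the state. If $\Gamma^2<4K_1\varepsilon$, then $F-F_*=O(\sqrt\varepsilon)$, so $|u|$ and $\tau$ are $O(1)$ by compactness. In that case $\Psi=O(\sqrt\varepsilon)$ both before and after the step. Since $\Psi\ge0$, the second case must occur, and from then on $F-F_*\le\Psi=O(\sqrt\varepsilon)$.

Let $\mu$ be the least eigenvalue of $\Hs$. Fix $\rho$ such that the map $R$ of Proposition~\ref{prop:local} is $\mu/4$-Lipschitz on the $\rho$-ball about $\xi_*$. For small $\varepsilon$, every orbit eventually stays in the $\rho/2$-ball, by Proposition~\ref{prop:target}. Write $\Map(\xi)=\xi-DU(\xi)$, where
\[
U(\xi)=\Hs(\xi-\xi_*)+R(\xi)-D^{-1}(\omega v,0).
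\]
The last term has size and Lipschitz constant $O(b/a)$. For small $\varepsilon$, the map $U$ is therefore $O(1)$-Lipschitz on the $\rho$-ball and satisfies $\ip{U(\xi_1)-U(\xi_2)}{\xi_1-\xi_2}\ge\frac\mu2|\xi_1-\xi_2|^2$ there. In the norm $|\xi|_D=|D^{-1/2}\xi|$,
\[
|\Map(\xi_1)-\Map(\xi_2)|_D^2\le|\xi_1-\xi_2|_D^2-(\mu-O(a))|\xi_1-\xi_2|^2 .
\]
As $a\le\varepsilon^2$, this is a strict contraction estimate. All orbits thus converge linearly to the same fixed point $\xi_\infty$. From $U(\xi_\infty)=0$ we get $|\xi_\infty-\xi_*|\le\frac2\mu|U(\xi_*)|=O(b/a)$. At a fixed point $C^+\propto C$, so $H=\lambda I$ and $C^+=(1-b)C$.
\end{proof}

\subsection{Non-Homogeneous Functions and Finite Samples}
The limit is stable under vanishing errors in the natural gradient. In part (a) below we treat a function at small scales as a perturbation of its homogeneous model. Gissler \cite{G26} takes this view for step-size adaptation near smooth minima. Part (b) uses a uniform version of the consistency property in \cite{A}.

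\begin{theorem}\label{thm:pert}
Let $N$ and constant rates $a,b$ satisfy the assumptions of Theorem~\ref{thm:main} or Theorem~\ref{thm:gauge}, and let $\xi_\infty$ be the corresponding limit. Fix $(m,C)$. Then $\xi^t\to\xi_\infty$ and $\sigma^{t+1}/\sigma^t\to\sqrt{1-b}$ in each of the following settings.
\begin{itemize}
\item[(a)] The deterministic algorithm is run on $\zeta\circ h$ from $(sm,s^2C)$, with $s>0$ small enough. Here $h$ is continuous and positive away from $0$, $h(x)/N(x)\to1$ as $x\to0$, and $|x|^{1/k}\le h(x)\le|x|^k$ for some $k\ge1$ and all large $|x|$.
\item[(b)] The stochastic algorithm is run on $\zeta\circ N$ from $(m,C)$, and $d\ge3$. Given $\eta>0$, there are deterministic sample sizes $n_t$ for which the conclusion holds with probability at least $1-\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
The preceding proofs provide a norm, a closed ball about $\xi_\infty$, and $\vartheta<1$ such that $|\Map(\xi)-\xi_\infty|\le\vartheta|\xi-\xi_\infty|$ on the ball. The exact orbit enters the interior of the ball in finitely many steps. Let $\mathcal K$ be a compact neighborhood of the orbit and the ball.

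Suppose that $(g,H)$, evaluated at the normalized state, is replaced by a value with error $e_t\le\bar e$ whenever $\xi^t\in\mathcal K$. The step is locally Lipschitz in $(\xi,g,H)$. For small $\bar e$, the perturbed orbit therefore stays in $\mathcal K$, enters the ball and remains in it, with
\[
|\xi^{t+1}-\xi_\infty|\le\vartheta|\xi^t-\xi_\infty|+O(e_t).
\]
The perturbed $H$ is positive definite, so $\sigma^{t+1}\le(1-b)^{1/(2d)}\sigma^t$ at every step. If also $e_t\to0$, the conclusion follows. To check these error conditions, rescale $N$ and $h$ so that $\{N\le1\}$ has unit volume.

(a) As $y\downarrow0$, the set $\{h\le y\}$ lies between the sets $\{N\le(1\pm o(1))y\}$. Hence $V_f(\sigma x)/\sigma^2\to N(x)^2$ as $\sigma\to0$. With the growth condition, we also get $V_f(\sigma x)/\sigma^2=O(|x|^2+|x|^{2k^2})$ for $\sigma\le1$. By dominated convergence, the error in $(g,H)$ tends to zero as $\sigma\to0$, uniformly on $\mathcal K$. Since $\sigma^t$ decreases geometrically, it suffices to take $s$ small.

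(b) At a normalized state, let $X_i=B(u+Z_i)$, $V=V_f(X_1)$ and
\[
\tilde v=\frac1n\sum_{j\ge2}\mathbf 1\{f(X_j)\le f(X_1)\}/\phi(Z_j).
\]
Subadditivity of $x^{2/d}$ gives
\[
|\widehat V_1-V|\le(n\phi(Z_1))^{-2/d}+|\tilde v-V^{d/2}|^{2/d}.
\]
Given $Z_1$, the mean of $\tilde v$ is $(1-1/n)V^{d/2}$, so the last term has conditional mean at most $2V$ by Jensen's inequality. For bounded $Z_1$ the summands of $\tilde v$ are bounded uniformly on $\mathcal K$, so this conditional mean tends to zero uniformly. Moreover, $\E[\phi(Z)^{-2/d}(1+|Z|^2)]<\infty$ for $d\ge3$. It follows that $\E[|\widehat V_1-V|(1+|Z_1|^2)]\to0$ uniformly on $\mathcal K$.

By Markov's inequality we may thus replace each $\widehat V_i$ by $V_f(X_i)$. Chebyshev's inequality then shows that the estimate of $(g,H)$ converges in probability, uniformly on $\mathcal K$. The baseline does not affect the limit, because it multiplies sample means of $Z_i$ and $Z_iZ_i^\T-I$. Choose $n_t$ so that the error exceeds $2^{-t}\bar e$ with probability at most $2^{-t-1}\eta$, and take a union bound.
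\end{proof}

Subject to the growth condition, part (a) covers a unique nondegenerate global minimum of a $C^2$ function, with $h=\sqrt{f-f(0)}$. The limit shape is then the inverse Hessian. It also covers a sharp minimum of a convex function, with $N$ the directional derivative at the minimum.

\section{Effect of Larger Learning Rates}\label{sec:sharp}
On quadratic functions, \cite{A} allows all $a\le1$ and $b\le1/2$. We now show that neither upper bound in \eqref{eq:asm} can be relaxed by more than a constant factor. If $(1-a)^2\ge1-b$, then $|u^t|$ fails to decrease even for the Euclidean norm with $C^0=I$. We therefore consider $(1-a)^2<1-b$, which includes all $b\le a$.

\begin{theorem}\label{thm:sharp}
There are absolute constants $K_0,d_0$ with the following property. Let $d\ge d_0$, and let $a\in(0,1]$ and $b\in(0,1/2]$ be constant with $(1-a)^2<1-b$. If
\[
a\ge K_0\sqrt{\frac{\ln d}d}\qquad\text{or}\qquad b\ge\frac{K_0\,a}{\sqrt{d\ln d}},
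\]
then there are a norm and an initial state for which $\kappa_t=\kappa_0>1$ for all $t$.
\end{theorem}
\begin{proof}
Write $x=(x_1,y)$ and $Z=(Z_1,Z_\perp)$. Let $W$ be a squared norm that depends only on $|x_1|$ and $|y|$. At the state $(se_1,I)$, symmetry gives $g=g_1(s)e_1$ and $H=\diag(h_1(s),h_2(s)I)$, with $h_1=g_1'$. Put $\beta=h_1-h_2$. We call a pair $(W,s)$ with $s>0$ \textit{admissible} if $\beta(s)\ge0$ and $\beta(s)\ne\beta(0)$. Its \textit{ratio} is $\varrho=g_1(s)/(sh_1(s))$.

For an admissible pair and $\mu\ge0$, the function
\[
W(x)+\tfrac12\beta(s)|y|^2+\tfrac12\mu|x|^2
\]
is a squared norm. For this norm, $H$ at $(0,I)$ is not a multiple of $I$, because $\beta(s)\neq\beta(0)$. Hence $C_*\ne I$. At $(se_1,I)$, however,
\[
H=\lambda I,\qquad\frac g\lambda=\varrho_\mu u,\qquad\varrho_\mu=\frac{g_1(s)+\mu s}{s(h_1(s)+\mu)} .
\]
As $\mu$ varies, $\varrho_\mu$ takes every value strictly between $\varrho$ and $1$. If $\varrho_\mu$ equals one of
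\[
\varrho_\pm=(1\pm\sqrt{1-b})/a,
\]
then $m^+=\mp\sqrt{1-b}\,m$ and $C^+=(1-b)I$. By evenness and scaling this repeats forever, so $\kappa_t=\kappa_0>1$. We have $1<\varrho_+\le2/a$ and $b/(2a)\le\varrho_-<1$. It thus suffices to find, for large $d$, one admissible pair with $\varrho$ of order $\sqrt{d/L}$ and another with $\varrho=O(1/\sqrt{dL})$.

For the first pair take $W=(|x_1|+|y|)^2$. With $M=\E|Z_\perp|\sim\sqrt d$,
\[
g_1=2s+2M\Pr[|Z_1|\le s],\qquad h_1=2+\frac{4Me^{-s^2/2}}{\sqrt{2\pi}},\qquad h_2=2+\frac{2M\,\E|s+Z_1|}{d-1}.
\]
At $s=\sqrt L$, as $d\to\infty$, we have $g_1\sim2\sqrt d$, $h_1\to2+4/\sqrt{2\pi}$ and $h_2\to2$. On the other hand $\beta(0)\to\infty$. The pair is admissible and has the required ratio.

For the second pair take $W=\max(x_1^2,|y|^2)$, and let $A_s$ be the event $|s+Z_1|>|Z_\perp|$. Differentiation and Gaussian integration by parts give
\[
g_1(s)=2\E[(s+Z_1)\mathbf 1_{A_s}],\qquad h_1(0)=2\E[Z_1^2\mathbf 1_{A_0}],\qquad h_2(s)=\frac{2\E[|Z_\perp|^2\mathbf 1_{A_s^c}]}{d-1}.
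\]
So $0\le h_2\le2$ and $\beta(0)\le2$. Also $g_1(s)\ge0$ for $s\ge0$, by \eqref{eq:gap}. Put $s_1=\sqrt{d-1}$ and $s_0=s_1-4\sqrt L$. The central limit theorem gives $\Pr[A_{s_1}]\to1/2$, so $g_1(s_1)\sim\sqrt d$. Gaussian concentration gives
\[
\Pr[A_{s_0}]\le\Pr[|Z_1|>2\sqrt L]+\Pr[|Z_\perp|<s_1-2\sqrt L]=O(1/d),
\]
so $g_1(s_0)=O(1)$ by the Cauchy--Schwarz inequality. Thus $\ln(g_1+d^{1/4})$ increases by $L/4+o(1)$ on $[s_0,s_1]$. By the mean value theorem, for large $d$ some $s\in[s_0,s_1]$ satisfies
\[
h_1(s)\ge(g_1(s)+d^{1/4})\sqrt L/17 .
\]
For this $s$ we have $\beta(s)\to\infty$ and $\varrho\le17/(s\sqrt L)=O(1/\sqrt{dL})$.
\end{proof}

One of the two conditions in Theorem~\ref{thm:sharp} holds whenever $b\ge K_0^2/d$. Hence, whatever the choice of $a$, the conclusion of Theorem~\ref{thm:main} cannot hold for all norms with a constant covariance learning rate of order larger than $1/d$.

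\section{Conclusion}\label{sec:conc}
The inverse Hessian in Akimoto's theorem is a special case of the $\ell$-ellipsoid. The deterministic NGD algorithm learns this ellipsoid on every monotone function of a norm and from every initial state. Its parameters then converge as fast as on the sphere function with the same learning rates. These rates must be smaller than in the quadratic case, and we have determined their orders exactly. A unique limit shape also exists for asymmetric gauges.

Several questions remain. We do not know whether the transient time $t_0$ is optimal, in particular its dependence on $|u^0|$. Theorems~\ref{thm:gauge} and~\ref{thm:pert} are qualitative: the admissible rates for asymmetric gauges and the sample sizes are not explicit. Finally, our results concern the volume-based weights of \cite{A}, and they do not identify the limit shape under the quantile-based weights of the CMA-ES.

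\end{document}
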